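# The Limit of Fully Grown Random Survival Forests with Many Independent Noise Variables

Claude

*Autonomous unpublished manuscript*

We find the large-sample limit of Random Survival Forests (RSF) in a model with more variables than observations. Trees are grown to full size using bootstrapping, random selection of variables, exhaustive log-rank splitting, and a fixed minimum of $d_0$ events per terminal node. Survival and censoring depend on a fixed number of factors, with regular hazards and no pure interactions, and there are $p=n^\gamma$ independent continuous noise variables. Take about $\sqrt p$ candidate variables per node, let the number of trees grow, and suppose $2d_0/(d_0+1)<\gamma<2$. With ordinary cuts at observed values, the forest converges to $S^{1+1/(2d_0)}$, where $S$ is the true survival function. Moving each cut to the edge of the smaller daughter makes the forest consistent. For $\gamma>2$, no splitting rule detects the signal. If the noise variables are discretized to $L$ equally likely labels, this failure occurs as soon as $p\gg(L\log n)^2$.

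## 1 Introduction

Random survival forests (Ishwaran et al., 2008) extend the method of Breiman (2001) to right-censored data. Each tree is grown on a bootstrap sample, by maximizing a log-rank statistic over a few randomly selected variables, until its terminal nodes hold only a few events. The method is often used when variables far outnumber patients and most of them are noise.

Ishwaran and Kogalur (2008) proved consistency of RSF on a fixed, finite feature space in which every variable is a factor. There a tree eventually isolates each point of the space, so the splitting rule and the averaging of trees play no part. They also made two suggestions based on experiments. One was that the theory carries over to continuous variables, because these can be discretized at little cost. The other was that a forest should tolerate many noise variables. This paper asks how many, and whether discretizing them changes the answer.

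Later theory does not settle this. Cui et al. (2022) prove consistency of survival forests whose terminal nodes grow with $n$, using random splits in fixed dimension and a modified splitting procedure in high dimension. For regression, Scornet, Biau and Vert (2015) treat fully grown trees in fixed dimension under subsampling and a further dependence condition. Chi et al. (2022) and Klusowski and Tian (2024) allow high dimension but limit the depth. Their guarantees require the fraction of variables examined per node to be constant, or at least much larger than $1/\log n$. With the customary $\sqrt p$ candidates, this permits only $p=o(\log^2 n)$. Deep bootstrap forests can also fail outright: Chetverikov, Shaikh and Wilhelm (2026) prove inconsistency for regression on one covariate with fixed node size.

We determine the limit of the fully grown log-rank forest when the signal lies in a fixed number of factors and there are many independent continuous noise variables. Censoring may depend on the signal. The assumptions are in Section 4.1. With $p=n^\gamma$ and about $\sqrt p$ candidates per node, the results are as follows.

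1. For $1<\gamma<2$, the forest with ordinary cuts is inconsistent. Averaged over the noise coordinates, it converges to $S^{1+1/(2d_0)}$.
2. For $2d_0/(d_0+1)<\gamma<2$ and a growing number of trees, the same limit holds at a random test point. A small change in the position of the cuts makes the limit $S$. When $d_0=1$ this covers all of $1<\gamma<2$. A single tree is inconsistent with either cut.
3. For $\gamma>2$ the forest misses the signal under every splitting rule. After discretization to a fixed number of labels, it misses the signal once $p\gg\log^2n$.

Thus discretization lowers the number of tolerable noise variables from nearly $n^2$ to at most order $\log^2n$. We know of no earlier consistency theorem for a fully grown greedy forest with $\sqrt p$ candidates and $p>n$.

The mechanism is end-cut preference, which goes back to Breiman et al. (1984). Ishwaran (2015) argued that end cuts on noise variables are useful because they save observations for later splits. Schmid, Wright and Ziegler (2016) found log-rank splitting effective in noisy problems, and Su (2025) studies end cuts for a single log-rank split. We follow the tree through a number of splits of order $n$.

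In outline, almost every split along a main branch removes $d_0$ of the earliest remaining deaths. The branch therefore moves forward in time, and it is long enough for the signal variables to be drawn. If $Y$ cases are at risk, such a split also removes a test point with probability about $(d_0+\frac12)/Y$. The extra half comes from the gap between the two daughters. Multiplying over splits gives

$$\prod\Big(1-\frac{d_0+1/2}{Y}\Big)\approx S^{1+1/(2d_0)}.$$

So a product-limit estimator is computed by the *branch*, and this is why censoring is handled correctly even though the terminal nodes are tiny.

## 2 Random survival forests algorithm

There are $n$ observations and $D$ variables. Fix an integer $d_0\ge1$.

1. Draw $B$ bootstrap samples of size $n$ and grow one tree on each. Let $w_i$ be the multiplicity of case $i$ in a given sample. The case is *in-bag* if $w_i>0$.
2. At each node, draw $m$ of the $D$ variables uniformly without replacement. A split is *admissible* if each daughter has at least $d_0$ distinct in-bag events. Among all admissible splits on the drawn variables, choose one with the largest log-rank statistic, breaking ties uniformly at random.
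3. Stop at a node only if the drawn variables offer no admissible split.
4. Let $\hat S_b^*(t|\mathbf x)$ be the Kaplan–Meier estimator, with multiplicities, in the terminal node of tree $b$ containing $\mathbf x$. The ensemble is $\hat S_e=B^{-1}\sum_b\hat S_b^*$.

For a set $G$ of cases with observed times $T_i$ and event indicators $\delta_i$, put

$$Y_G(t)=\sum_{i\in G}w_iI(T_i\ge t),\qquad N_G(t)=\sum_{i\in G}w_i\delta_iI(T_i=t).$$

The log-rank statistic for splitting a node $A$ into $G$ and $A\setminus G$ is $Q(G)=\sigma(G)^2/V(G)$, where

$$\sigma(G)=\sum_t\Big(N_G-\frac{Y_G}{Y_A}N_A\Big),\qquad V(G)=\sum_t\frac{Y_G}{Y_A}\Big(1-\frac{Y_G}{Y_A}\Big)\frac{Y_A-N_A}{Y_A-1}N_A. \tag{1}$$

The sums run over the event times of $A$, and $0/0=0$.

A case censored before the first event of a node affects neither (1) nor any Kaplan–Meier estimator below that node. We call the other in-bag cases of the node *active*, and use only their values as cutpoints.

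A factor is split by dividing its labels into two sets. A continuous variable is split between two consecutive active values $x_-<x_+$. We consider two ways to assign the gap between them.

* The **ordinary cut** uses $\{x\le x_-\}$ and $\{x>x_-\}$.
* The **tight cut** uses $\{x<x_+\}$ and $\{x\ge x_+\}$ when the right daughter has fewer active cases than the left. Otherwise it is the ordinary cut.

The two cuts divide the active cases identically. Define

$$\kappa=1+\frac1{2d_0}\ \text{ for ordinary cuts},\qquad \kappa=1\ \text{ for tight cuts}.$$

## 3 The feature space

Write $\mathbf X=(Z,U,W)$. The signal $Z$ consists of a fixed number $s$ of factors and takes values in a fixed finite product space $\mathscr Z$, whose points we call *cells*. The vector $U$ holds $p$ continuous noise variables, and $W$ holds $q\ge0$ noise factors. Thus $D=s+p+q$. The algorithm is not told which variables carry the signal.

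A *box* $R\subseteq\mathscr Z$ is a product of nonempty sets of labels. A *split* of $R$ divides it into two boxes along one factor.

The numbers $p,q,m$ depend on $n$. Our basic condition is that, for some fixed $\varepsilon>0$,

$$p\ge n^{1+\varepsilon},\qquad n^\varepsilon\le p/m\le n^{1-\varepsilon},\qquad m\le n^{d_0(1-\varepsilon)},\qquad q\le p. \tag{2}$$

To show that different trees are nearly uncorrelated, we also use

$$p\ge n^{1+\varepsilon}m^{1-1/d_0}. \tag{3}$$

When $d_0=1$, condition (3) is already part of (2).

## 4 Properties of survival forests

### 4.1 Assumptions

The learning data are $n$ independent copies of $(\mathbf X,T,\delta)$, where $T=\min(T^o,C)$ and $\delta=I(T^o\le C)$. Fix $0<\tau<\infty$.

**(A1)** The law of $(Z,T^o,C)$ does not depend on $n$, and every cell has positive probability. Given $Z=z$, the times $T^o$ and $C$ are independent, and $T^o$ has hazard $\alpha(\cdot|z)$ and survival function $S(\cdot|z)$. On $[0,\tau]$, $\alpha$ is bounded above and away from zero, and $C$ has a bounded conditional hazard.

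**(A2)** The vectors $U$, $W$ and $(Z,T^o,C)$ are independent. The coordinates of $U$ are independent and have continuous distributions. Each coordinate of $W$ has at most $L$ labels, each of probability at least $b_0$, where $L$ and $b_0>0$ are fixed. The coordinates of $W$ may depend on one another.

For a box $R$, define

$$y_R(t)=\mathbb P\{Z\in R,\ T\ge t\},\qquad \lambda_R(t)=\mathbb E\{\alpha(t|Z)\mid Z\in R,\ T\ge t\}.$$

**(A3)** *(No pure interactions.)* For almost every $t\le\tau$ and every box $R$: if $\lambda_{R_1}(t)=\lambda_{R_2}(t)$ for all splits $(R_1,R_2)$ of $R$, then $\alpha(t|\cdot)$ is constant on $R$.

Condition (A3) is automatic when $s=1$. It also holds whenever

$$\alpha(t|z)=g\Big(t,\sum_{j\le s}\beta_j(t,z_j)\Big)$$

with $g(t,\cdot)$ strictly increasing. To see this, condition on $\{Z\in R,T\ge t\}$. Equality for all splits makes $\alpha(t|Z)$ uncorrelated with each $\beta_j(t,Z_j)$, and hence with their sum. Since $g$ is strictly increasing, the sum must be constant on $R$. Cox and additive hazard models are therefore covered, even with time-varying coefficients, crossing hazards and dependent factors.

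Below, $\mathbf X$ is an independent test point and $\mu_z$ denotes integration over its noise coordinates with $Z=z$. Probabilities include both the learning data and the randomization of the trees. We fix $t_*\in(0,\tau)$.

### 4.2 The limit of a survival tree

**Theorem 1.** *Assume (A1)–(A3) and (2). For each $z\in\mathscr Z$, a single bootstrap tree satisfies*

$$\sup_{t\le t_*}\big|\mu_z(\hat S^*(t|\mathbf X))-S(t|z)^\kappa\big|\xrightarrow{\rm P}0,\qquad \sup_{t\le t_*}\mu_z\big(\hat S^*(t|\mathbf X)\{1-\hat S^*(t|\mathbf X)\}\big)\xrightarrow{\rm P}0 .$$

By boundedness, the first limit also holds for the ensemble, whatever the number of trees. The forest with ordinary cuts is therefore inconsistent under (2), even in the integrated sense used by Ishwaran and Kogalur (2008). The second limit says that one tree predicts, in effect, a single time of death. The first identifies the distribution of that time.

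### 4.3 Uniform convergence of survival forests

**Theorem 2.** *Assume (A1)–(A3), (2) and (3). For each $t\le t_*$, uniformly in $B\ge1$,*

$$\mathbb E\big(\hat S_e(t|\mathbf X)-S(t|Z)^\kappa\big)^2=\frac1B\,\mathbb E\big[S(t|Z)^\kappa\{1-S(t|Z)^\kappa\}\big]+o(1).$$

*If $B\to\infty$, at any rate, then*

$$\mathbb E\sup_{t\le t_*}\big|\hat S_e(t|\mathbf X)-S(t|Z)^\kappa\big|\to0 .$$

*In particular, the forest with tight cuts is consistent if and only if $B\to\infty$. The same is true of $\hat S_e^{\,2d_0/(2d_0+1)}$ with ordinary cuts.*

### 4.4 When a forest misses the signal

The next bounds allow any rule for choosing an admissible split on the drawn variables, and any additional stopping rule. Labels absent from a node may be assigned to its daughters in any way when the tree is grown.

**Theorem 3.** *For $z,z'\in\mathscr Z$, let*

$$\rho_n=\mathbb E\sup_t\big|\hat S_e(t|z,U,W)-\hat S_e(t|z',U,W)\big|.$$

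*(a) For every $B$, $\rho_n\le smn/D$.*

*(b) Suppose $p=0$ and the noise factors are independent, with every label having probability at least $b_0$. Here $b_0$ may depend on $n$. Then*

$$\rho_n\le \frac{sm}{D}\Big\lceil\frac{2\log n}{b_0}\Big\rceil+\frac1n .$$

When $\rho_n\to0$ for all $z,z'$, we say that the forest *misses the signal*. It then cannot be consistent on $[0,t_*]$ unless survival on that interval does not depend on $Z$.

## 5 Noise variables and granularity

**Corollary.** *Assume (A1)–(A3). Let $m=\lceil\sqrt D\rceil$ and $B\to\infty$.*

*(i) Let $p=n^{\gamma+o(1)}$ and $q\le p$. If $2d_0/(d_0+1)<\gamma<2$, then in the sense of Theorem 2 the forest converges to $S^{1+1/(2d_0)}$ with ordinary cuts and to $S$ with tight cuts. If $\gamma>2$, it misses the signal.*

*(ii) Let $q=0$, and replace each continuous noise variable by a factor with $L$ equally likely labels, where $L$ may depend on $n$. If $p/(L\log n)^2\to\infty$, the forest misses the signal under every splitting rule.*

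Indeed, when $m=n^{\gamma/2+o(1)}$, condition (2) holds for $1<\gamma<2$, and (3) holds for $\gamma>2d_0/(d_0+1)$. The negative statements follow from Theorem 3.

### 5.1 Remarks

1. *Adding noise can restore consistency.* Suppose all the noise variables are independent factors as in (A2), and $q=n^{\gamma'}$ with $0<\gamma'<2$. With $m=\lceil\sqrt D\rceil$, the forest misses the signal. Now append $n^\gamma$ simulated continuous variables, where $\max\{\gamma',2d_0/(d_0+1)\}<\gamma<2$. With tight cuts and $B\to\infty$, the forest becomes consistent, although each signal variable is drawn less often per node. Mentch and Zhou (2022) observed that added noise can help bagging by regularizing it. Here it also lengthens the branches.

2. *Higher dimensions.* Let $p=n^\gamma$ for any $\gamma>1$, and take $d_0>\gamma$ and $q\le p$. Conditions (2) and (3) hold with $m/p=n^{-1+\varepsilon'}$ for every small $\varepsilon'>0$. By Theorem 3(a), no splitting rule succeeds with $m/p=o(1/n)$. The critical fraction of variables to examine is thus $n^{-1}$ on the polynomial scale.

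3. *Scope.* Theorems 1 and 2 do not cover continuous signal variables, dependent continuous noise, or a search restricted to a few random cutpoints. We do not prove that (3) is necessary when $d_0\ge2$. The results are asymptotic, and the logarithmic factors in the proofs are too large to give useful finite-sample bounds.

## 6 Proofs

We define a simplified path, show that it is a branch of the actual tree, and compute how much volume it loses over time. Each variable may be examined many times along the branch, so the data cannot be treated as fresh at each node. Lemmas 3, 4 and 7 deal with this dependence. Sections 6.1–6.5 assume (A1)–(A3) and (2).

### 6.1 Preliminaries

Fix a cell $z$ and a time $t_1\in(t_*,\tau)$. Both cuts depend only on ranks, so we may take the coordinates of $U$ to be uniform on $[0,1]$.

Write $d=d_0$, $\ell=\log n$ and $a=\varepsilon/d$. The letters $c,K$ denote positive constants that may change from line to line, and $n$ is always large. We write $x\lesssim y$ if $x\le K\ell^Ky$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-r})$ for every $r$. By (2), $p$ is at most polynomial in $n$, and $D\le3p$.

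Put

$$\eta=\max\{m^{-1/d},(n/p)^{1/(d-1)}\},\qquad h=\lceil n\eta\ell^{13}\rceil,\qquad \Delta=\eta\ell^{30},$$

where the second entry of the maximum is omitted if $d=1$. Condition (2) gives

$$n^{-1+\varepsilon}\le\eta\le n^{-a},\qquad m\eta^d\ge1,\qquad n\eta\le p\eta^d\le n^{1-a}. \tag{4}$$

From now on, cases and events are in-bag and are counted without multiplicity. We call $w_i$ the weight of case $i$. Let $n'=(1-e^{-1})n$. With probability tending to one, the following statements hold with deterministic $o(\cdot)$ terms.

**(R1)** All weights are at most $\ell$, the event times are distinct, and each cell has at least $cn$ cases later than $\tau$.

**(R2)** Uniformly over intervals $J\subseteq[0,\tau]$ of length $|J|\ge\eta$, at most $Kn|J|$ cases fall in $J$, and each cell has at least $cn|J|$ events of weight one in $J$. Each box $R$ has $(1+o(1))n'\int_Jy_R\lambda_R$ events in $J$. It has $(1+o(1))n'y_R(t)$ cases at risk at $t$, uniformly in $t\le\tau$.

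**(R3)** Consider a split $(R_1,R_2)$ of a box $R$, applied to all cases of $R$. Uniformly in $u\le\tau$, the terms of $\sigma$ with $t>u$ sum to $n\psi_{R_1,R_2}(u)+o(n)$, where

$$\psi_{R_1,R_2}(u)=\int_u^\infty\frac{y_{R_1}y_{R_2}}{y_R}(\lambda_{R_1}-\lambda_{R_2})\,dt .$$

The weights are independent of the data and $n\eta\ge n^\varepsilon$, so (R1) and (R2) follow from Chernoff bounds on a fine grid. For (R3), use the Glivenko–Cantelli theorem and its bootstrap version on $\{t:y_R(t)\ge\theta\}$. The remaining times contribute at most $(\theta+o_p(1))n$, and $\theta>0$ is arbitrary.

We condition on values of $(Z_i,T_i,\delta_i,w_i)_{i\le n}$ satisfying (R1)–(R3). The noise variables keep their distribution. We call the $n$ values of one continuous noise variable a *column*.

Let $\Lambda$ be the set of cases in cell $z$ later than $\tau$. The *fringe* $F_j$ of column $j$ consists of the cases whose values lie below all values of $\Lambda$, or above all of them. For a set $G$ of a fixed number $r$ of cases outside $\Lambda$,

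$$\mathbb P\{G\subseteq F_j\}\le Kn^{-r},\qquad \mathbb P\{F_j=G,\text{ all of it at the lower end}\}\ge cn^{-r}. \tag{5}$$

The first probability is the $r$th moment of a Beta$(2,|\Lambda|-1)$ variable. The second event says that $G$ occupies the first $r$ positions of a uniform permutation, and that members of $\Lambda$ occupy the next and last positions. Both bounds follow from $|\Lambda|\ge cn$.

The columns are independent. Chernoff's bound therefore gives, for any fixed property that a column has with probability at most $\pi$,

$$\#\{\text{columns with the property}\}\le2p\pi+\ell^2\quad\text{w.o.p.} \tag{6}$$

**Lemma 1.** *The following hold w.o.p.*

*(a) In every column, $|F_j|\le\ell^2$ and the values of $\Lambda$ span an interval of length at least $1-\ell^2/n$.*

*(b) Every set of $h_0=\lceil n\eta\ell^2\rceil$ cases contains the $d$ lowest cases of at least $cp(\eta\ell^2)^d$ columns.*

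*(c) Every set of $d$ cases lies in at most $Kpn^{-d}+\ell^2$ fringes. Every single case outside $\Lambda$ is the whole fringe of at least $cp/n$ columns.*

*Proof.* Part (a) fails for a given column with probability at most $Ke^{-c\ell^2}$. In (b), the count for a given set is binomial with mean at least $cp\eta^d\ell^{2d}$. This is at least $cn\eta\ell^4$, by (4) if $d\ge2$ and by $p\ge n^{1+\varepsilon}$ if $d=1$. Apply Chernoff's bound and sum over the at most $\exp(Kn\eta\ell^3)$ sets. Part (c) follows from (5), (6) and Chernoff's lower tail bound. □

### 6.2 The peeling path

We define boxes $R_k\ni z$ and sets $A_k$ of active cases, starting at the root. Let $e_k$ be the earliest event time in $A_k$. Let $f_k$, the *front*, be its $h$th earliest event time.

The path *ends* at step $k$ if $f_k>t_1$. Otherwise it *lags*, and is stopped, if $e_k<f_k-\Delta$. If neither happens, draw a fresh set $\mathcal M_k$ of $m$ variables and consider two kinds of *candidates*:

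* splits of $R_k$ on a signal factor in $\mathcal M_k$;
* *peels* on a column $j\in\mathcal M_k$. A peel is a segment $G$ at either end of the ordering of $A_k$ by column $j$, containing at least $d$ events and no case later than $f_k$.

If there is no candidate, the path stops. Otherwise choose the candidate with the largest $Q$. Break ties using independent continuous priorities attached to the step, the variable and the unordered partition. After a signal split, keep the side containing $z$. After a peel, keep $A_k\setminus G$. Then discard the inactive cases.

The path has at most $n$ steps, of which fewer than $|\mathscr Z|$ are signal splits. Set $f_{-1}=0$. Induction and (R2) give the following property.

**(P)** The set $A_k$ contains every event of $R_k$ later than $f_{k-1}$ and every case of $R_k$ later than $f_k$. Moreover, $f_{k-1}\le f_k\le f_{k-1}+Kh/n$.

In particular, $\Lambda\subseteq A_k$. Before the path ends, each cell of $R_k$ retains at least $cn$ events in $(t_1,\tau]$, so every candidate is admissible. A peel on column $j$ lies in $F_j$. Hence the path depends on that column only through the two ordered lists that form its fringe.

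We say that $G$ *separates* $\Lambda$ if both $G$ and its complement meet $\Lambda$.

**Lemma 2.** *Fix a possible node $A$ of the path with front at most $t_1$, and let $1\le r\le h$.*

*(a) If $G$ is a nonempty subset of the $r$ earliest events of $A$, then $Q(G)\ge cn/(r\ell)$.*

*(b) If $|G|\le\ell^2$ and a member of $G$ is at risk at the $r$th event time of $A$, then $Q(G)\le Kn\ell^8/r$.*

*(c) Let $G$ be a peel with $|G|\le\ell^2$, and let $b\in G$ be an event of weight one. Let $i\in A$ be an event earlier than all events of $G$. Form $G'$ from the events of $G$ by replacing $b$ with $i$. Then $Q(G')>Q(G)$.*

*(d) If $G$ is a uniformly random subset of $A$ of a given size and $x\ge1$, then*

$$\mathbb P\{G\text{ separates }\Lambda,\ Q(G)>x\}\le K\exp(-c\sqrt x/\ell^4).$$

*Proof.* Let $\hat H$ be the Nelson–Aalen estimator of $A$. By (1),

$$\sigma(G)=\sum_{i\in G}w_i\{\delta_i-\hat H(T_i)\},\qquad V(G)\le\sum_{i\in G}w_i\hat H(T_i).$$

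Since $\hat H\le1+\ell$, the summands of $\sigma$ are at most $2\ell^2$ in absolute value. They sum to zero over $A$. Up to the $r$th event, $\hat H\le r\ell/|\Lambda|=o(1)$, which proves (a).

In (b), $|\sigma(G)|\le2\ell^4$, and each of the first $r$ terms of $V(G)$ is at least $1/(4n)$.

For (c), first note that $\sigma(G)\ge1-h\ell^4/|\Lambda|>0$. Let $\rho\ge1$ be the total event weight of $G'$ divided by that of $G$. For $t\le T_i$, all events of $G$ are at risk, so $Y_{G'}(t)\le\rho Y_G(t)$. For $t>T_i$, we have $Y_{G'}(t)\le Y_G(t)$, with strict inequality at $T_b$. Hence $\sigma(G')>\rho\sigma(G)$.

The function $\phi(y)=y(1-y)$ increases on $[0,1/2]$, and $\phi(y)/y$ decreases. Thus $\phi(y')\le\rho\phi(y)$ whenever $y'\le\rho y$ and $y\le1/2$. It follows that $V(G')\le\rho V(G)$, and so $Q(G')>\rho Q(G)$.

For (d), the $cn$ event times in $(t_1,\tau]$ give

$$V(G)\ge c\min\{|G\cap\Lambda|,\ |\Lambda\setminus G|\}.$$

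By symmetry, assume $g=|G|\le|A|/2$. The inequality of Hoeffding (1963) for sampling without replacement gives

$$\mathbb P\{|\sigma(G)|>y\}\le2\exp\{-y^2/(8g\ell^4)\}.$$

If $g\le\sqrt x$, combine this with $V(G)\ge c$. If $g>\sqrt x$, Hoeffding's inequality for $|G\cap\Lambda|$ gives $V(G)\ge cg$ except with probability $2e^{-cg}$. Now take $y^2=cgx$. □

**Lemma 3.** *W.o.p., at every step at which the path neither ends nor lags, a candidate exists, and the chosen candidate is the split that RSF chooses with the same draw and priorities.*

*Proof.* Put $x=1/(\eta\ell^4)$, so that $x\ge n^a/\ell^4$. Apply Lemma 1(b) to the $h_0$ earliest events of $A_k$. Given the columns and the past, $\mathcal M_k$ misses all the resulting columns with probability at most

$$\exp\{-cm(\eta\ell^2)^d\}\le e^{-c\ell^2}.$$

Otherwise Lemma 2(a) supplies a peel with $Q\ge c/(\eta\ell^3)>x$. It remains to show that every admissible split on a drawn variable that is not a candidate has $Q\le x$.

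Suppose such a split is on a column and does not separate $\Lambda$. One daughter lies in the fringe and contains a case later than $f_k$. Lemma 2(b) gives $Q\le Kn\ell^8/h<x$.

Next consider splits on column $j$ that separate $\Lambda$. There are at most $\exp(K\ell^3)$ possible ordered fringes of size at most $\ell^2$. For each one, run the path with that fringe substituted for the fringe of $j$. The resulting nodes are independent of column $j$, so Lemma 2(d) applies to them. Sum its bound over the substituted fringes, the steps, the daughter sizes and $j$. Since $x$ grows polynomially, the sum is smaller than every power of $1/n$. Under Lemma 1(a), one of the substitutions gives the actual path.

Finally, the path is independent of $W$. W.o.p. every label of every noise factor occurs in $\Lambda$, so every split on a noise factor separates $\Lambda$. Each of the at most $2^Lq$ sets of labels determines a subset of $A_k$ that is uniform given its size. Apply Lemma 2(d) again. □

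### 6.3 No event is left behind

**Lemma 4.** *The probability that the path lags tends to zero.*

*Proof for $d\ge2$.* We use a switching argument. By Lemma 2(c), exchanging a member of a winning peel for an old event improves the peel. We show that old events must therefore be removed at a geometric rate.

Put $\Delta_1=\eta\ell^{16}$. Fix a time $u$, and call an event *old* if its time is at most $u$. For $v\ge u$, let $M(v)$ be the number of old events in the first node with $f_k>v$. Set $M(v)=0$ if there is no such node.

Consider a window $J=(v,v+\Delta_1]\subseteq[0,t_1]$. Let $O$ be the number of old events peeled at steps with $f_k\in J$. Then

$$O\le M(v)-M(v+\Delta_1). \tag{7}$$

Call a step with $f_k\in J$ *good* if it is a peel on a column not used before, the peel has exactly $d$ events, all of them lie in $J$, and at least one has weight one. We claim that w.o.p., if the front passes $v+\Delta_1$, there are at least $cn\Delta_1$ good steps.

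Cell $z$ has at least $cn\Delta_1$ events of weight one in $J$. All but $h$ of them are peeled while $f_k\in J$. Fewer than $h$ of the peels made during that period contain an event at or before $v$, and these peels remove at most $h\ell^2$ cases. If any other peel removes one of our weight-one events and is not good, the fringe of its column contains either

* $d+1$ events in $J$; or
* $d$ events in $J$ and, from an earlier peel, $d$ further events in $[0,t_1]$ within $\Delta$ of one another.

By (5) and (R2), a column has such a fringe with probability at most

$$K(\Delta_1^{d+1}+\Delta_1^d\Delta^{d-1})\lesssim\eta^{d+1}.$$

By (4) and (6), these columns account for $\lesssim n^{1-a}\eta$ cases. This quantity and $h\ell^2$ are both $o(n\Delta_1)$, which proves the claim.

Define the *path without $j$* by deleting all peels on column $j$ from the candidates. It is independent of column $j$, and it agrees with the original path until that column is first used.

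Let $\mathcal P_j$ be the collection of sets $G'$, made of one old event and $d-1$ events in $J$, that would win at some step in the window. Precisely, we require a nonlagging step $k$ of the path without $j$ such that:

* $f_k\in J$ and $j\in\mathcal M_k$;
* $G'\subseteq A_k$, and no member of $G'$ is later than $f_k$;
* $Q(G')$ strictly exceeds the statistic of every candidate at that step.

The collection $\mathcal P_j$ is independent of column $j$. Write $G'_+$ for the $d-1$ events of $G'$ in $J$.

Suppose a good step uses column $j$. Its node holds at least $M(v+\Delta_1)$ old events. By Lemma 2(c), each can replace a weight-one event $b$ of the peel to give a member of $\mathcal P_j$. Thus w.o.p.

$$cn\Delta_1M(v+\Delta_1)\le\sum_j\sum_{G'\in\mathcal P_j}\sum_bI\big(G'_+\cup\{b\}\subseteq F_j\big),$$

where $b$ ranges over the at most $Kn\Delta_1$ events in $J$ outside $G'$. Take expectations and use the upper bound in (5):

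$$\mathbb EM(v+\Delta_1)\le Kn^{-d}\sum_j\mathbb E|\mathcal P_j|+n^{-9}. \tag{8}$$

Conversely, suppose that $F_j$ equals some $G'\in\mathcal P_j$ and lies at the lower end. Column $j$ can then offer no peel other than $G'$. It cannot offer $G'$ while $f_k\le v$, because $G'_+$ is nonempty. It is used no later than the step appearing in the definition of $\mathcal P_j$. Hence it peels an old event while $f_k\in J$.

For each $j$, these possibilities are disjoint as $G'$ varies. The lower bound in (5) gives

$$\mathbb EO\ge cn^{-d}\sum_j\mathbb E|\mathcal P_j|. \tag{9}$$

Combining (7)–(9),

$$\mathbb EM(v+\Delta_1)\le\frac K{K+1}\,\mathbb EM(v)+n^{-9}.$$

With $r=\lceil\ell^2\rceil$, it follows that $\mathbb EM(u+r\Delta_1)\le Kn^{-9}$ whenever $u+r\Delta_1\le t_1$.

If the path lags at step $k$, let $u$ be the smallest multiple of $\Delta_1$ with $u\ge e_k$. Then $u+r\Delta_1<f_k\le t_1$ and $M(u+r\Delta_1)\ge1$. Apply Markov's inequality and sum over the at most $Kn$ possible values of $u$.

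*Proof for $d=1$.* Here $\eta=1/m$. Condition on columns satisfying Lemma 1. Put $h_1=\lceil n\eta/\ell^{11}\rceil$ and $h_2=\lceil n\eta/\ell\rceil$.

At a given step, let $\mathcal B$ consist of the signal factors and the columns whose fringe meets the $h_2$ earliest events. By Lemma 1(c),

$$|\mathcal B|\le s+Kh_2p/n=o(p/m).$$

By Lemma 2, peels on columns outside $\mathcal B$ have $Q\le K\ell^9/\eta$. On the other hand, $Q(\{i\})\ge c\ell^{10}/\eta$ for each of the $h_1$ earliest events $i$.

Such an event is therefore peeled if the draw contains exactly one member of $\mathcal B$, and that member is a column with fringe $\{i\}$. There are at least $cp/n$ such columns. Each is the only member of $\mathcal B$ drawn with probability at least $m/(2D)$. So the conditional probability of peeling $i$ is at least $c/(n\eta)$ at every step.

It follows that w.o.p. every run of $\lceil n\eta\ell^2\rceil$ steps removes all the $h_1$ events that were earliest at its start. An event at or behind the front therefore stays for at most $Kn\eta\ell^{26}$ further steps. Those steps peel at most $Kn\eta\ell^{28}$ cases.

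Suppose the path lags at $k$, and let $k'$ be the first step with $f_{k'}\ge e_k$. By (P), $f_k-f_{k'}\ge\Delta/2$. By (R2), at least $cn\Delta-h$ events of cell $z$ are peeled between $k'$ and $k$, while the event at $e_k$ stays. Since $n\Delta=n\eta\ell^{30}$, this is a contradiction. □

By Lemmas 3 and 4, with probability tending to one the path is a branch of the actual tree, and it continues until its front passes $t_1$.

**Lemma 5.** *(a) Let $\mathcal U_k$ be increasing sets of at most $n$ columns, each determined before the draw $\mathcal M_k$. On the event of Lemma 1(a), the expected number of steps $k$ that use a column in $\mathcal U_k$ is $\lesssim mn^2\eta/p$.*

*(b) With probability tending to one, at most $n^{1-a/2}$ peels use a column that has been used before.*

*Proof.* An event $i$ is at or behind the front for at most $Kn\Delta$ steps. Indeed, at these steps $T_i\le f_k\le T_i+\Delta$, so every peel removes an event within $\Delta$ of $T_i$.

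Consequently there are at most $n\ell^2\cdot Kn\Delta$ pairs $(k,j)$ such that $j\in\mathcal U_k$ and $F_j$ contains an event of $A_k$ at or behind the front. Only these pairs can give a use of $\mathcal U_k$. Each requires $j\in\mathcal M_k$, which has conditional probability $m/D$. This proves (a).

If $d=1$, let $\mathcal U_k$ be the set of columns already used. The bound in (a) is then $\lesssim n^2/p\le n^{1-\varepsilon}$, and Markov's inequality gives (b).

If $d\ge2$, the fringe of a column used twice contains two disjoint sets of $d$ events in $[0,t_1]$, each spanning at most $\Delta$ in time. By (5), this has probability at most $K\Delta^{2d-2}\le K\Delta^d$. By (4) and (6), there are $\lesssim n^{1-a}$ such columns. Each is used at most $\ell^2$ times. □

### 6.4 The signal is found in time

For $u\le t_1$, let $R(u)$ be the box at the first step with $f_k>u$.

**Lemma 6.** $\displaystyle\int_0^{t_1}|\lambda_{R(u)}(u)-\alpha(u|z)|\,du\xrightarrow{\rm P}0.$

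*Proof.* Let $\Psi_R(u)$ be the maximum of $|\psi_{R_1,R_2}(u)|$ over the splits of $R$, and let it be zero if $R$ is a single cell. These functions are Lipschitz on $[0,\tau]$. Fix $\theta>0$, and condition on columns satisfying Lemma 1.

Suppose $\Psi_{R_k}(f_k)\ge\theta$. The event times up to $f_k$ contribute at most $h\ell=o(n)$ to any score. By (P), (R3) and $V\le n$, some signal split has $Q\ge c\theta^2n$.

By Lemma 2(b), a peel has $Q\le Kn/\ell$ unless all its events are among the $\lceil\ell^9\rceil$ earliest. By Lemma 1(c), the number of columns able to offer a peel of the latter kind is $\lesssim pn^{-d}+1$. By (2), that number is $o(p/m)$.

With conditional probability at least $m/(2D)$, the draw contains the required signal factor and none of these columns. The step is then a signal split. As there are fewer than $|\mathscr Z|$ signal splits, the expected number of steps with $\Psi_{R_k}(f_k)\ge\theta$ is at most

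$$2|\mathscr Z|D/m\le Kn^{1-\varepsilon}. \tag{10}$$

For each box $R$, the set $\{u:R(u)=R\}$ is an interval. Suppose it contains $[u,u+\theta']$, where $\Psi_R(u)\ge2\theta$ and $\theta'>0$ is fixed and small. Then $\Psi_R\ge\theta$ throughout $[u,u+\theta']$, and the front needs at least $(cn\theta'-h)/\ell^2$ steps to cross it. By (10), the probability that this happens for some $u$ tends to zero. Since $\theta'$ is arbitrary, the measure of

$$\{u\le t_1:\Psi_{R(u)}(u)\ge2\theta\}$$

tends to zero in probability.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So, for almost every $u$ with $\Psi_R(u)=0$, all splits of $R$ have $\lambda_{R_1}(u)=\lambda_{R_2}(u)$. If $z\in R$, condition (A3) then gives $\lambda_R(u)=\alpha(u|z)$.

Finally, the measure of $\{u\le t_1:0<\Psi_R(u)<2\theta\}$ tends to zero with $\theta$. There are finitely many boxes and the hazards are bounded, so the lemma follows. □

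### 6.5 The volume of the branch

Let $\mathcal C_k\subseteq[0,1]^p$ be the product of intervals left by the first $k$ steps, and write $|\mathcal C_k|$ for its volume. Let $\mathcal C(t)$ be this set at the first step with $f_k>t$. Define $\pi_k$ by

$$|\mathcal C_{k+1}|=(1-\pi_k)|\mathcal C_k|.$$

No cut removes any part of the interval spanned by $\Lambda$. By Lemma 1(a), $\pi_k\le2\ell^2/n$.

**Lemma 7.** *We have*

$$\sup_{t\le t_1}\big||\mathcal C(t)|-S(t|z)^\kappa\big|\xrightarrow{\rm P}0.$$

*Moreover, apart from peels of total volume $o_p(1)$, every peel consists of exactly $d$ events and no other active case.*

*Proof.* Divide $(0,t_1]$ into equal blocks of length $\Gamma\asymp\eta n^{a/(2d)}$. Then $\Gamma\le Kn^{-a/2}$, and $\Delta/\Gamma$ tends to zero polynomially.

*Step 1: there are few possible states at the start of a block.* Consider the first step $k$ with $f_k$ in a block $(u,u+\Gamma]$. Let $\mathcal I$ be the set of cases of $R_k$ with time at least $u-\Delta$. If the path does not lag, then $A_k\subseteq\mathcal I$. By (P), $A_k$ contains every member of $\mathcal I$ later than $u+\Delta$. Hence the state $(k,R_k,A_k)$ belongs to a deterministic list of at most $\exp(Kn\Delta)$ possibilities.

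*Step 2: concentration from a fixed state.* Start the path from a fixed state on this list, and run it until it leaves the block, makes a signal split, or stops. The run has at most $Kn\Gamma$ peels.

Call a peel *clean* if it is the first use of its column in this run, it consists of the first $d$ members of $\mathcal I$ from one end, and the next member of $\mathcal I$ is later than $u+\Gamma$. The $d$ members are necessarily events. The next member is an active case of the node. Let $\xi$ be the length of the part of $[0,1]$ on the peeled side of the cut.

The run depends on each column only through its ordering of $\mathcal I$ *up to reversal*. Condition on these orderings, the draws and the priorities. This determines the clean peels. The orientations of the columns are still independent fair coins, and they are independent of the order statistics of $\mathcal I$.

The lengths $\xi$ of the clean peels are therefore independent. Put $\nu=|\mathcal I|$. With tight cuts, each length is Beta$(d,\nu+1-d)$. With ordinary cuts, it has this law at the lower end, and the law Beta$(d+1,\nu-d)$ at the upper end. In both cases,

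$$\mathbb E\xi=\frac{\kappa d}{\nu+1}.$$

Since $\nu\ge cn$, the variables $n\xi$ have uniformly exponential tails. Bernstein's inequality gives

$$\mathbb P\Big\{\Big|\sum_{\rm clean}\Big(\xi-\frac{\kappa d}{\nu+1}\Big)\Big|>\frac\Gamma\ell\Big\}\le2\exp(-cn\Gamma/\ell^2). \tag{11}$$

We may sum (11) over all blocks and all listed states, because $\Delta=o(\Gamma/\ell^2)$. Thus w.o.p. the deviation is at most $\Gamma/\ell$ for every one of them, including the states the path actually reaches.

*Step 3: exceptional peels.* Call a peel of the actual path *exceptional* if its block contains a signal split, its column was used before, or it is not clean. There are at most $Kn\Gamma$ peels of the first kind. Lemma 5(b) bounds those of the second kind.

Consider a remaining exceptional peel. Read $\mathcal I$ from the peeled end up to the first case later than $u+\Gamma$. The cases preceding that one lie in the fringe and include the peel. There must be at least $d+1$ of them, since otherwise the peel would be clean. Their times lie within $2\Gamma$ of one another. By (4)–(6), the number of columns with this property is at most $Kp\Gamma^d+\ell^2\lesssim n^{1-a/2}$.

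With probability tending to one, there are thus $\lesssim n^{1-a/2}$ exceptional peels. They remove $o(n)$ events, and their total contribution to $\sum\pi_k$ or to $\sum\xi$ is $o(1)$. This proves the second assertion. For every other peel, $\pi_k=\xi$.

*Step 4: summation.* In a block with no signal split and with box $R$, the number of events peeled differs by at most $2h$ from the number of events of $R$ in the block. By (R2), this number divided by $\nu+1$ is

$$\int_u^{u+\Gamma}\lambda_R(v)\,dv+o(\Gamma),$$

uniformly over blocks. Each clean peel removes $d$ events. Summing over blocks, and using Steps 2 and 3 and Lemma 6, gives

$$\sum_{k:f_k\le t}\pi_k=\kappa\int_0^t\alpha(v|z)\,dv+o_p(1)$$

uniformly over the endpoints of blocks. By monotonicity, it holds uniformly over $t\le t_1$. Since $\max_k\pi_k\to0$ and $|\mathcal C(t)|=\prod_{f_k\le t}(1-\pi_k)$, the lemma follows. □

### 6.6 Proofs of the theorems

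*Proof of Theorem 1.* Work on the event that the path is a branch of the tree and its front passes $t_1$. Let $t\le t_*$, and drop a test point $(z,U,W)$ down the tree.

If $U\in\mathcal C(t+\Delta)$, the point reaches a node with $t+\Delta<f_k\le t_1$. This node has $e_k>t$. The terminal node of the point therefore has no event up to time $t$, and $\hat S^*(t|\mathbf X)=1$.

If $U\notin\mathcal C(t)$, the point leaves the path through a peel with $f_k\le t$. Outside a set of volume $o_p(1)$, Lemma 7 shows that the active cases of this daughter are exactly $d$ events, all at or before $t$. The daughter is terminal, and $\hat S^*(t|\mathbf X)=0$.

Lemma 7 also shows that $|\mathcal C(t)\setminus\mathcal C(t+\Delta)|=o_p(1)$ uniformly in $t$. Therefore

$$\sup_{t\le t_*}\mu_z\big(|\hat S^*(t|\mathbf X)-I(U\in\mathcal C(t))|\big)\xrightarrow{\rm P}0. \tag{12}$$

Both assertions follow from (12) and Lemma 7. The conditioning in Section 6.1 can be removed because (R1)–(R3) hold with probability tending to one. □

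*Proof of Theorem 2.* Consider two trees grown from the same learning data, with both bootstrap samples satisfying (R1)–(R3). Condition (3) gives $\eta=m^{-1/d}$ and $mn\eta/p\le n^{-\varepsilon}$.

Apply Lemma 5(a) to the second path, taking $\mathcal U_k$ to be the set of all columns used by the first. This set is independent of the draws for the second path. With probability tending to one, the two paths have at most $n^{1-\varepsilon/2}$ columns in common.

The sets $\mathcal C^{(1)}(t)$ and $\mathcal C^{(2)}(t)$ are products of intervals of length at least $1-\ell^2/n$. A column used by at most one path contributes a factor of one to the ratio below. Hence

$$\frac{|\mathcal C^{(1)}(t)\cap\mathcal C^{(2)}(t)|}{|\mathcal C^{(1)}(t)|\,|\mathcal C^{(2)}(t)|}=\exp\{O(n^{-\varepsilon/2}\ell^2)\}\to1 .$$

Put $g=S(t|z)^\kappa$. By Lemma 7, (12) and boundedness,

$$\mathbb E\mu_z\big((\hat S_1^*-g)^2\big)\to g(1-g),\qquad \mathbb E\mu_z\big((\hat S_1^*-g)(\hat S_2^*-g)\big)\to0 .$$

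The trees are exchangeable. Thus $\mathbb E\mu_z((\hat S_e-g)^2)$ is $1/B$ times the first expectation plus $1-1/B$ times the second. Averaging over $z$ proves the first assertion.

If $B\to\infty$, we obtain convergence at each point of any finite time grid. The function $\hat S_e(\cdot|\mathbf X)$ is monotone and $S(\cdot|z)^\kappa$ is continuous, so refining the grid gives uniform convergence. The statement about the power of $\hat S_e$ follows by uniform continuity of that power and its inverse on $[0,1]$. Finally, if $B$ is bounded along a subsequence, the mean squared error stays away from zero, because $0<g<1$ for $t>0$. □

*Proof of Theorem 3.* By the triangle inequality, it suffices to treat one tree. Follow the noise coordinates of the test point down the tree until a terminal node or a signal split is met. In the first case, the predictions for $z$ and $z'$ coincide. At each node visited, the conditional probability of drawing a signal variable is at most $sm/D$. At most $n$ nodes are visited, which proves (a).

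For (b), put $k=\lceil2\log n/b_0\rceil$. A node reached by noise splits alone corresponds to a product of sets of labels. Each split excludes at least one label from each daughter. By independence of the factors, each daughter has at most $1-b_0$ times the test probability of its parent.

There are at most $n$ nodes at depth $k$. The test point therefore reaches that depth by noise splits alone with probability at most $n(1-b_0)^k\le1/n$. A signal variable is drawn at a smaller depth with probability at most $ksm/D$. Adding the two bounds proves (b). □
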